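\documentclass[12pt]{article}
\usepackage{a4,amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{Matrices of bounded branch-depth and the~diameter of~polyhedra and their integer hulls}
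\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The branch-depth of a matrix is the least dual tree-depth attainable by row operations.
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a proposed it as a geometric parameter of integer programs.
We ask what it says about the graph formed by the vertices and edges of the feasible region.

We prove that a $k$-dimensional polyhedron $\{A\vx=\vb,\ \vl\le\vx\le\vu\}$ has diameter at most $2^{O(d^2)}k$
if $A$ has branch-depth $d$, with no assumption on the entries of $A$.
If $A$ is an integer matrix with bounded entries and the polyhedron is bounded,
then its integer hull also has diameter linear in its dimension, and
each vertex of the hull is joined to an optimum of any linear objective by a monotone path of at most quadratic length.
In both settings, the graph distance is within a constant factor of the Hamming distance.
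Our method also shows that the integer hull of every polytope has diameter polynomial
in the number of variables and the norm of the Graver basis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The diameter of the graph of a polyhedron limits the speed of every method that optimizes by moving along edges.
Santos~\cite{San12} disproved the Hirsch conjecture,
but it is open whether the diameter is polynomial, or even linear, in the number of facets.
The general upper bounds are the quasi-polynomial bound of Kalai and Kleitman~\cite{KalK92} and
its refinements, see~\cite{Tod14,LiuGY26}.
Linear bounds are known for special classes,
such as polytopes of fixed dimension~\cite{Lar70}, network flow polytopes~\cite{BorDF18} and
lattice polytopes contained in a cube of fixed side~\cite{KleO92}.
Another group of results bounds the diameter by a polynomial in the dimensions of the constraint matrix and
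in a numerical parameter, such as its largest subdeterminant or its circuit imbalance~\cite{BonDEHN14,BruR13,DadH16,EkbNV22}.

In integer programming, a central tractable class consists of programs whose constraint matrix
has bounded dual tree-depth and bounded entries~\cite{KouLO18,EisHKKLO19};
it includes $n$-fold and tree-fold programs.
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{ChaCKKP22} pointed out that
tree-depth belongs to a particular system of equations and not to the set that the system describes.
They showed that its minimum over all equivalent systems is a matroid parameter, the \emph{branch-depth} of the matrix,
which is called contraction$^*$-depth in later work~\cite{BriKKPS24}.
If branch-depth measures the geometry of an instance, then it should be visible in the feasible region itself.
This suggests the following question.
\begin{quote}
\emph{Does the branch-depth of the constraint matrix control distances
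in the graph of the feasible region and in the graph of its integer hull?}
\end{quote}

Existing results give little in this direction.
The diameter is at most the number of edge directions,
which yields a polynomial in the number $n$ of variables whose degree grows with the branch-depth.
The bounds from~\cite{BonDEHN14,BruR13,DadH16,EkbNV22} depend on the entries of the matrix,
are superlinear in $n$, and concern the linear relaxation.
The bound for lattice polytopes~\cite{KleO92} applies to integer hulls but grows with the range of the variables.
Short circuit walks~\cite{DadKNV24,Nat26} and Graver walks~\cite{Onn24} are known to exist,
but they need not follow edges.

We answer the question in the affirmative.
The following holds for matrices of bounded branch-depth.
\begin{itemize}
\item The diameter of the feasible region is linear in its dimension,
      for arbitrary real entries (Theorem~\ref{thm:lp}).
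\item If the entries are bounded integers,
      then the diameter of the integer hull is linear in its dimension (Theorem~\ref{thm:ip}), and
      its monotone diameter is at most quadratic (Theorem~\ref{thm:monotone}).
\item The distance of two vertices is, up to a constant factor, the number of coordinates in which they differ.
      This property characterizes bounded branch-depth (Corollary~\ref{cor:metric}).
\end{itemize}
As far as we know, the linear bounds are new already for $n$-fold matrices.
For example, they apply to real and to integer $p\times q\times n$ tables with given line sums when $p$ and $q$ are fixed.
Fixing only one side cannot suffice,
since $3\times q\times n$ tables represent all rational polytopes~\cite{DeLO06}.

Our argument for integer hulls also has a consequence that does not involve branch-depth.
\begin{itemize}
\item The diameter of the integer hull of a polytope is polynomial
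      in the number of variables and the largest norm of an element of the Graver basis (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Statement of results}

For a real $m\times n$ matrix $A$, a vector $\vb\in\RR^m$ and bounds $\vl,\vu\in(\RR\cup\{\pm\infty\})^n$, let
\begin{equation}
\label{eq:P}
P=\{\vx\in\RR^n \mid A\vx=\vb,\ \vl\le\vx\le\vu\}
\qquad\mbox{and}\qquad
P_I=\operatorname{conv}(P\cap\ZZ^n).
\end{equation}
Whenever we speak of the \emph{integer hull} $P_I$, we assume that it is non-empty and that
$A$, $\vb$, $\vl$ and $\vu$ are integral; in particular, the bounds are then finite.
We write $\dist_R(\vx,\vy)$ for the distance of vertices $\vx$ and $\vy$ in the graph of a polyhedron $R$, and
$\|\vx-\vy\|_0$ for their Hamming distance.
All logarithms are binary.

\begin{theorem}
\label{thm:lp}
Let $A$ be a real matrix with branch-depth at most $d$, let $\vx$ and $\vy$ be vertices of $P$, and
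let $k$ be the dimension of the smallest face of $P$ containing both. Then
\[\dist_P(\vx,\vy)\le 2^{6d^2+2d}\,k\qquad\mbox{and}\qquad k\le\|\vx-\vy\|_0.\]
\end{theorem}

The proof is short, and it yields more.
If every circuit of $A$ has at most $s$ elements, then the distance is at most $s^{O(\log s)}k$ (Theorem~\ref{thm:circuits}).
So, the quasi-polynomial factor in the bound of Kalai and Kleitman needs to be paid only in the size of circuits.
This covers, for instance, all sections of a cube by $s-1$ hyperplanes.

\begin{corollary}
\label{cor:metric}
A class of real matrices has bounded branch-depth if and only if there exists $K\ge 1$ such that
\[K^{-1}\|\vx-\vy\|_0\le\dist_P(\vx,\vy)\le K\|\vx-\vy\|_0\]
for all vertices $\vx$ and $\vy$ of all polyhedra $P$ of the form \eqref{eq:P} with $A$ in the class.
\end{corollary}

For integer hulls, the entries must be restricted:
Rubin~\cite{Rub70} showed that a single equation in three non-negative variables
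can define an integer hull that is a polygon with arbitrarily many vertices.
In the next two theorems, $d$ and $\Delta$ are positive integers and
$A$ is an integer matrix with branch-depth at most $d$ whose entries have absolute value at most $\Delta$.

\begin{theorem}
\label{thm:ip}
There exists a computable function $f$ with the following property.
If $\vx$ and $\vy$ are vertices of $P_I$ and $k$ is the dimension of the smallest face of $P_I$ containing both, then
\[\dist_{P_I}(\vx,\vy)\le f(d,\Delta)\,k\qquad\mbox{and}\qquad k\le f(d,\Delta)\,\|\vx-\vy\|_0.\]
If $A$ itself has dual tree-depth at most $d$, then $f(d,\Delta)$ can be replaced with $(3\Delta)^{O(d^22^d)}$.
\end{theorem}

\begin{theorem}
\label{thm:monotone}
There exists a computable function $f'$ with the following property.
Let $k=\dim P_I$ and $\vc\in\RR^n$.
Every vertex of $P_I$ is joined to a vertex minimizing $\vc\cdot\vx$
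by a path with at most $f'(d,\Delta)\,k^2$ edges along which $\vc\cdot\vx$ strictly decreases.
If $\vc$ is a non-zero integer vector, then $f'(d,\Delta)\,k\log(2\|\vc\|_\infty)$ edges suffice.
\end{theorem}

Theorem~\ref{thm:monotone} contrasts with the result of Black~\cite{Bla26} that
the monotone diameter of lattice polytopes in a cube of fixed side is not polynomially bounded.
The theorem also applies to $P$ when $\vb$, $\vl$ and $\vu$ are rational,
because a suitable dilation of $P$ is its own integer hull.
We do not know whether $k^2$ can be replaced with $k$, or whether the bound on the entries is needed in the case of $P$.

Both theorems rest on a structural fact:
every vertex of $P_I$ is the unique optimum of an integer objective
whose entries are bounded in terms of $d$ and $\Delta$ alone (Theorem~\ref{thm:expose}).
Without this fact, the same method gives the following.

\begin{theorem}
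\label{thm:general}
Let $A$ be any integer matrix with $n$ columns, and
let $G$ be a positive integer such that all elements of the Graver basis of $A$ have $\ell_1$-norm at most $G$.
Then the diameter of $P_I$ is at most $24n^2G^2\log(2G)$.
\end{theorem}

If all subdeterminants of $A$ have absolute value at most $\delta$, where $\delta$ is a positive integer,
then one can take $G=n^2\delta$, see~\cite{Onn10}.
Hence, Theorem~\ref{thm:general} is an integer counterpart of the theorem of Bonifas et al.~\cite{BonDEHN14}.

Finally, a single example shows that the dependence on $d$ in Theorems~\ref{thm:lp}, \ref{thm:ip} and~\ref{thm:monotone}
has to be at least exponential, and that these theorems fail for branch-width.

\begin{proposition}
\label{prop:polygon}
For every positive integer $t$, there is a system as in \eqref{eq:P} such that
$A$ has entries in $\{0,1,-2\}$, dual tree-depth at most $2t$ and branch-width at most three, and
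both $P$ and $P_I$ have dimension two and diameter at least $2^t-1$.
\end{proposition}

\subsection{Structure of the paper}

Section~\ref{sec:notation} collects the definitions and the results that we quote.
Section~\ref{sec:lp} deals with the polyhedron $P$ and
contains the proofs of Theorem~\ref{thm:lp}, Corollary~\ref{cor:metric} and Proposition~\ref{prop:polygon}.
In Section~\ref{sec:struct}, we study faces of integer hulls and construct objectives with small entries.
In Section~\ref{sec:ip}, we turn these objectives into short paths and
prove Theorems~\ref{thm:ip}, \ref{thm:monotone} and~\ref{thm:general}.

\section{Notation}
\label{sec:notation}

We begin with the two depth parameters.
The \emph{dual graph} of a matrix has the rows as its vertices, and
two rows are adjacent if their supports intersect.
The \emph{dual tree-depth} is the least $d$ for which the rows can be arranged into a rooted forest
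with at most $d$ vertices on each root-to-leaf path so that, of any two adjacent rows, one is an ancestor of the other.
We allow matrices with no rows; their dual tree-depth is zero.
The \emph{branch-depth} of a matrix of rank $r$ is the least depth, counted in edges, of a rooted tree with $r$ edges
for which the columns can be mapped to the leaves as follows:
the rank of each set of columns is at most the number of edges on the paths from their images to the root.
Branch-width is mentioned only in Proposition~\ref{prop:polygon}; see~\cite{Oxl11} for its definition.

A \emph{circuit vector} of $A$ is a non-zero vector of $\ker A$ with inclusion-wise minimal support, and
its support is a \emph{circuit}.
Kardo\v s et al.~\cite{KarKLM17} related circuits to branch-depth.

\begin{proposition}
\label{prop:circuit}
Every circuit of a matrix with branch-depth $d$ has at most $2^d$ elements.
If every circuit of a matrix has at most $s\ge 1$ elements, then its branch-depth is at most $s^2$.
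\end{proposition}

We will use the following part of the results of Chan et al.~\cite[Theorems 1 and 3]{ChaCKKP22}.

\begin{theorem}
\label{thm:precondition}
The branch-depth of a non-zero matrix is the least dual tree-depth of a row-equivalent matrix.
An integer matrix with branch-depth at most $d\ge 1$ and entries of absolute value at most $\Delta\ge 1$
is row-equivalent to a rational matrix with dual tree-depth at most $d$
whose entries have binary encodings of length $O(d^22^{2d}\log(2\Delta))$.
\end{theorem}

Multiplying by the least common multiple of all possible denominators,
we obtain an integer matrix whose entries are bounded by a computable function of $d$ and $\Delta$.
Row operations change neither $P$ nor $P_I$, and the new right-hand side is integral because $P_I$ is non-empty.
Hence, it is enough to prove Theorems~\ref{thm:ip} and~\ref{thm:monotone} for matrices with dual tree-depth at most $d$.

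A vector $\vg$ is \emph{conformal} to $\vh$ if $g_jh_j\ge 0$ and $|g_j|\le|h_j|$ for every $j$.
The next proposition is a standard consequence of Carath\'eodory's theorem, see e.g.~\cite{DadKNV24}.

\begin{proposition}
\label{prop:conformal}
Let $\vh\in\ker A$, and suppose that the vectors of $\ker A$ whose support is contained in that of $\vh$
form a space of dimension $k$.
Then $\vh$ is a sum of at most $k$ circuit vectors conformal to $\vh$.
\end{proposition}

The \emph{Graver basis} of an integer matrix $A$ consists of the non-zero vectors of $\ker A\cap\ZZ^n$
to which no other non-zero vector of $\ker A\cap\ZZ^n$ is conformal.
Every vector of $\ker A\cap\ZZ^n$ is a sum of elements of the Graver basis that are conformal to it, with repetitions allowed.
We will often use the following observation:
if $\vx,\vy\in P$ and $\vy-\vx$ is written as a sum of vectors of $\ker A$ conformal to it,
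then $\vx+\vh$ and $\vy-\vh$ belong to $P$ for every subsum $\vh$.

In particular, let $\vx$ and $\vy$ be the ends of an edge of $P_I$ and
let $\vg$ be an element of the Graver basis conformal to $\vy-\vx$.
The points $\vx+\vg$ and $\vy-\vg$ of $P_I$ have the same midpoint as $\vx$ and $\vy$, so they lie on the edge.
We recover the known fact that \emph{every edge of $P_I$ is parallel to an element of the Graver basis}, see~\cite{Onn10}.
This element, which is unique up to sign, is the \emph{direction} of the edge.
The direction of an edge \emph{at} one of its ends is taken to point away from that end.

All faces in this paper are non-empty.
For a face $F$, let $\var(F)$ be the set of coordinates that are not constant on $F$; clearly, $\dim F\le|\var(F)|$.
If $F$ is a face of $P_I$ and the Graver basis has $\ell_1$-norm at most $G$, then
\begin{equation}
\label{eq:var}
|\var(F)|\le G\dim F,
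\end{equation}
since the linear space parallel to $F$ has a basis formed by directions of edges.
A vector $\vw$ \emph{exposes} a face $F$ of a polytope $R$ if $F$ is the set of all $\vz\in R$ that minimize $\vw\cdot\vz$.
For any vertex $\vx$ of $F$, this holds if and only if
$\vw\cdot\vg=0$ for the directions $\vg$ of the edges of $F$ at $\vx$ and
$\vw\cdot\vg>0$ for the directions of all other edges of $R$ at $\vx$.

Finally, let $H(k,n)$ be the largest diameter of a pointed polyhedron
that has dimension at most $k$ and at most $n$ facets.
The bound of Todd~\cite{Tod14} implies that
\begin{equation}
\label{eq:todd}
H(k,n)\le n^{\log k}\qquad\mbox{for all $n\ge k\ge 1$.}
\end{equation}

\section{Paths in linear relaxations}
\label{sec:lp}

In this section, $A$ is a real matrix and $s$ is a positive integer such that every circuit of $A$ has at most $s$ elements.
We follow the classical plan of reaching the facets of the target vertex one by one.
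The point is that some new facet can always be reached within a face whose size depends on $s$ only.
We first describe the faces spanned by a vertex and one more point.

\begin{lemma}
\label{lm:face}
Let $\vx$ be a vertex of $P$, let $\vp\in P$, and let $F$ be the smallest face of $P$ containing $\vx$ and $\vp$.
\begin{itemize}
\item[(a)] Every vector of $\ker A$ whose support is contained in that of $\vp-\vx$ is parallel to $F$.
\item[(b)] At least $\dim F$ indices $j$ satisfy $x_j\in\{l_j,u_j\}$ and $p_j\ne x_j$.
           In particular, $\dim F\le\|\vp-\vx\|_0$.
\item[(c)] It holds that $|\var(F)|\le s\dim F$, and $F$ has at most $2s\dim F$ facets.
\end{itemize}
\end{lemma}

\begin{proof}
The face $F$ is the smallest face containing the midpoint of $\vx$ and $\vp$.
The midpoint attains a bound exactly in the coordinates from the set $T=\{j \mid x_j=p_j\in\{l_j,u_j\}\}$.
So, the linear space $U$ parallel to $F$ consists of the vectors of $\ker A$ that vanish on $T$, which gives (a).

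Let $J$ be the set of the indices described in (b).
A vector of $U$ that vanishes on $J$ vanishes in every coordinate in which $\vx$ attains a bound.
Since $\vx$ is a vertex, such a vector is zero. Hence, $\dim U\le|J|$.

By Proposition~\ref{prop:conformal}, the space $U$ is spanned by circuit vectors, and so it has a basis formed by them.
This gives the first part of (c).
The second part follows because $F$ is cut out from its affine hull by the bounds on the coordinates in $\var(F)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}
\label{thm:circuits}
If $\vx$ and $\vy$ are vertices of $P$ and the smallest face containing both has dimension $k$, then
\[\dist_P(\vx,\vy)\le k\cdot H(s^2,2s^3)\le k\cdot(2s^3)^{2\log s}.\]
\end{theorem}

\begin{proof}
The second inequality is \eqref{eq:todd}.
We prove the first by induction on $k$; if $k=0$, then $\vx=\vy$.
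Suppose that $k\ge 1$, and let $F$ be the smallest face containing $\vx$ and $\vy$.
By Lemma~\ref{lm:face}(a) and Proposition~\ref{prop:conformal},
we can write $\vy-\vx=\vh_1+\cdots+\vh_r$ where $r\le k$ and each $\vh_i$ is a circuit vector conformal to $\vy-\vx$.

Let $J$ be the set of the indices $j$ such that $y_j\in\{l_j,u_j\}$ and $x_j\ne y_j$.
Lemma~\ref{lm:face}(b) applied to the vertex $\vy$ yields that $|J|\ge k$.
The vectors $\vh_1,\ldots,\vh_r$ have at most $sk$ non-zero entries in total.
Hence, some index $j\in J$ lies in the support of at most $s$ of them.
Let $\vp$ be obtained by adding to $\vx$ all the vectors $\vh_i$ whose support contains $j$.
The point $\vp$ belongs to $P$, and so it belongs to $F$ by Lemma~\ref{lm:face}(a).
Moreover,
\[p_j=y_j\qquad\mbox{and}\qquad\|\vp-\vx\|_0\le s^2.\]

Let $F'\subseteq F$ be the smallest face containing $\vx$ and $\vp$.
By Lemma~\ref{lm:face}(b) and (c), it has dimension at most $s^2$ and at most $2s^3$ facets.
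Since $y_j$ is one of the bounds on the $j$-th coordinate, the set $\{\vz\in F' \mid z_j=y_j\}$,
which contains $\vp$, is a face of the pointed polyhedron $F'$.
Let $\vx'$ be a vertex of this face.
Vertices and edges of $F'$ are vertices and edges of $P$, so $\dist_P(\vx,\vx')\le H(s^2,2s^3)$.
Both $\vx'$ and $\vy$ lie in the face $\{\vz\in F \mid z_j=y_j\}$.
This face does not contain $\vx$, and so its dimension is less than $k$.
The induction hypothesis applied to $\vx'$ and $\vy$ finishes the proof.
\end{proof}

Every pointed polyhedron with $n$ facets is affinely isomorphic to a polyhedron of the form \eqref{eq:P}
with $n$ variables, and then one can take $s=n$.
Hence, Theorem~\ref{thm:circuits} shows that the polynomial Hirsch conjecture
is equivalent to a bound of the form $(2s)^{O(1)}k$.
If the conjecture holds, then the best constant in Theorem~\ref{thm:lp} is $2^{\Theta(d)}$ by Proposition~\ref{prop:polygon}.

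\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By Proposition~\ref{prop:circuit}, Theorem~\ref{thm:circuits} applies with $s=2^d$, and
then $(2s^3)^{2\log s}=2^{6d^2+2d}$.
The bound on $k$ is Lemma~\ref{lm:face}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
If the branch-depth is at most $d$, then the upper bound is given by Theorem~\ref{thm:lp}.
The lower bound holds since adjacent vertices differ in at most $2^d$ coordinates by Lemma~\ref{lm:face}(c).
Conversely, suppose that the inequalities hold, and let $\vh$ be a circuit vector of a matrix in the class.
For $\vb=\mathbf{0}$, $l_j=\min\{0,h_j\}$ and $u_j=\max\{0,h_j\}$,
the polyhedron $P$ is the segment with the ends $\mathbf{0}$ and $\vh$.
Hence, $\|\vh\|_0\le K$, and the branch-depth is at most $K^2$ by Proposition~\ref{prop:circuit}.
\end{proof}

We close the section with the example announced in Section~\ref{sec:intro}.

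\begin{proof}[Proof of Proposition~\ref{prop:polygon}]
Let $n=2^{t+1}$ and consider the system
\[x_{j-1}-2x_j+x_{j+1}=2\quad(1<j<n),\qquad 0\le x_j\le n^2\quad(1\le j\le n).\]
Two rows are adjacent only if their indices differ by at most two.
Deleting the two middle rows leaves two non-adjacent groups of $2^t-2$ consecutive rows, and
it follows by induction that the dual tree-depth is at most $2t$.
The matrix has rank $n-2$.
So, the ranks of any two complementary sets of columns sum to at most the rank of the matrix plus two, and
the branch-width is at most three.

A solution of the equations is determined by any two consecutive coordinates.
For $i=1,\ldots,n-1$, the integer point given by $x_j=(j-i)(j-i-1)$ is feasible and vanishes in the coordinates $i$ and $i+1$.
So, it is a vertex of both $P$ and $P_I$.
Hence, $P$ and $P_I$ are polygons with at least $n-1$ vertices, and
their diameters are at least $\lfloor(n-1)/2\rfloor=2^t-1$.
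\end{proof}

\section{Structure of integer hulls}
\label{sec:struct}

The proof of Theorem~\ref{thm:circuits} does not carry over to integer hulls,
because their facets need not be given by bounds on the variables.
Instead, we show in this section that faces of small dimension are exposed by vectors with small entries.
We remove rows one at a time and compare the corresponding integer hulls.

Fix positive integers $d$ and $\Delta$, and set $G_i=(3\Delta)^{2^i-1}$ and $G=G_d$.
Note that $G\ge 3$, $G_0=1$ and
\begin{equation}
\label{eq:G}
(2\Delta G_{i-1}+1)G_{i-1}\le G_i\qquad\mbox{for $i\ge 1$.}
\end{equation}
For $0\le i\le d$, an \emph{$i$-hull} is the integer hull of a system
whose matrix has dual tree-depth at most $i$ and entries of absolute value at most $\Delta$.
So, a $0$-hull is a box.
An $i$-hull is \emph{connected} if the dual graph of its matrix is non-empty and connected.
We will use two simple facts.
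\begin{itemize}
\item Every $i$-hull is a Cartesian product of a box, which corresponds to the zero columns, and of connected $i$-hulls.
\item The matrix of a connected $i$-hull $R$ has a row whose removal leaves dual tree-depth at most $i-1$,
      namely the root of the tree from the definition.
      Omitting this equation yields an $(i-1)$-hull $Q\supseteq R$, which we call the \emph{relaxation} of $R$.
\end{itemize}

The following lemma is the folklore one-dimensional case of the Steinitz lemma.

\begin{lemma}
\label{lm:zerosum}
Consider a sequence of more than $2M$ integers such that each term and the sum of all terms have absolute value at most $M$.
Then some non-empty subsequence sums to zero.
\end{lemma}

\begin{proof}
Reorder the terms by always choosing next a term whose sign is opposite to that of the current sum, if there is one, and
any term otherwise.
If the current sum is non-zero and no term of the opposite sign remains,
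then the partial sums move monotonically to the total.
So, all partial sums lie between $-M$ and $M$.
There are more than $2M+1$ of them, counting the empty one, and so two are equal.
\end{proof}

Part (a) of the next lemma is known, see~\cite{EisHKKLO19}.
Part (b) is a version for vertices of the proximity argument of Cslovjecsek et al.~\cite{CslEHRW21},
which builds on that of Eisenbrand and Weismantel~\cite{EisW20}.

\begin{lemma}
\label{lm:row}
Let $0\le i\le d$.
\begin{itemize}
\item[(a)] Every element of the Graver basis of the matrix of an $i$-hull has $\ell_1$-norm at most $G_i$.
\item[(b)] If $R$ is a connected $i$-hull with relaxation $Q$,
           then for every vertex $\vx$ of $R$ there is a vertex $\vx'$ of $Q$ such that $\|\vx-\vx'\|_0\le G_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $i$.
For a box, the Graver basis consists of the unit vectors and their negatives, which settles the case $i=0$.
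The Graver basis of a block-diagonal matrix is the union of the Graver bases of the blocks,
so it remains to treat a connected $i$-hull $R$.
Let $A$ be its matrix, $\va\cdot\vz=\beta$ the omitted equation, $A'$ the matrix of the relaxation $Q$, and $M=\Delta G_{i-1}$.
By induction, $|\va\cdot\vg|\le M$ for every element $\vg$ of the Graver basis of $A'$.

To prove (a), write an element of the Graver basis of $A$
as a conformal sum $\vg_1+\cdots+\vg_r$ of elements of the Graver basis of $A'$.
By minimality, no non-empty subsequence of $\va\cdot\vg_1,\ldots,\va\cdot\vg_{r-1}$ sums to zero.
The sum of this sequence is $-\va\cdot\vg_r$.
Lemma~\ref{lm:zerosum} yields that $r\le 2M+1$, and (a) follows from \eqref{eq:G}.

To prove (b), let $\vw$ expose $\vx$ in $R$.
Let $\vp$ be a vertex of the polytope $\{\vz\in Q \mid \va\cdot\vz=\beta\}$ that minimizes $\vw\cdot\vz$, and
let $E$ be the smallest face of $Q$ containing $\vp$.
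Since $\vp$ is a vertex of a hyperplane section of $Q$, the face $E$ is a vertex or an edge.
By linear programming duality, there is $\lambda\in\RR$ such that $\vp$ minimizes $(\vw+\lambda\va)\cdot\vz$ over $Q$, and
then so does every point of $E$.
Let $\vx'$ be a vertex of $E$.
If $E$ is a vertex, set $\vq=\vx'$.
Otherwise, $\vp=\vx'+\tau\vg$ where $\vg$ is the direction of $E$ at $\vx'$, and we set $\vq=\vx'+\lfloor\tau\rfloor\vg$.
In both cases, $\vq$ is an integer point of $E$ with $|\va\cdot\vq-\beta|\le M$ and $\|\vq-\vx'\|_0\le G_{i-1}$.

Write $\vx-\vq$ as a conformal sum $\vg_1+\cdots+\vg_r$ of elements of the Graver basis of $A'$.
Suppose that a non-empty subsum $\vh$ satisfies $\va\cdot\vh=0$.
Since $\vq+\vh\in Q$ and $\vq\in E$, we get that $\vw\cdot\vh=(\vw+\lambda\va)\cdot\vh\ge 0$.
On the other hand, $\vx-\vh$ is an integer point of $R$ different from $\vx$, and so $\vw\cdot\vh<0$.
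Hence, there is no such subsum, and Lemma~\ref{lm:zerosum} yields that $r\le 2M$.
We conclude that $\|\vx-\vx'\|_0\le(2M+1)G_{i-1}\le G_i$.
\end{proof}

We next prove a substitute for Lemma~\ref{lm:face}.
A coordinate in which two points of an integer hull agree may still vary on the face that they span,
but there cannot be many such coordinates.

\begin{lemma}
\label{lm:local}
Let $\vx$ be a vertex of an $i$-hull $R$, let $\vp\in R$, and let $F$ be the smallest face of $R$ containing $\vx$ and $\vp$.
Then $|\var(F)|\le(G+1)^i\,\|\vp-\vx\|_0$.
\end{lemma}

\begin{proof}
We use induction on $i$.
If $R$ is a box, then $\var(F)$ is the support of $\vp-\vx$.
Both sides of the inequality are additive over the factors of a Cartesian product.
So, we can assume that $R$ is connected, and also that $\vp\ne\vx$.
Let $Q$ be the relaxation of $R$, let $\vx'$ be the vertex of $Q$ given by Lemma~\ref{lm:row}(b), and
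let $\vq$ be the midpoint of $\vx$ and $\vp$. Then
\[\|\vq-\vx'\|_0\le\|\vp-\vx\|_0+G\le(G+1)\|\vp-\vx\|_0.\]
By induction, the smallest face $F'$ of $Q$ containing $\vx'$ and $\vq$ satisfies $|\var(F')|\le(G+1)^i\|\vp-\vx\|_0$.
Since $F'$ contains $\vq$, it contains both $\vx$ and $\vp$.
Since $R\subseteq Q$, the set $F'\cap R$ is a face of $R$, and so $F\subseteq F'$.
\end{proof}

If only few coordinates vary, then small exposing vectors exist by Cramer's rule.
We state this for an arbitrary norm bound because we will also use it in the proof of Theorem~\ref{thm:general}.

\begin{lemma}
\label{lm:cramer}
Let $R$ be a polytope with $|\var(R)|\le K$
whose edges are parallel to integer vectors of $\ell_1$-norm at most $\Gamma\ge 1$.
Every face of $R$ is exposed by an integer vector $\vw$ with $\|\vw\|_\infty\le(2\Gamma)^K$.
\end{lemma}

\begin{proof}
We can ignore the constant coordinates and assume that $R\subseteq\RR^K$.
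Let $\vw_0$ expose the given face, and let $\vx$ be a vertex of this face.
Consider the cone of all $\vw$ that lie in a fixed closed orthant containing $\vw_0$ and
satisfy $\vw\cdot\vg\ge 0$ for the directions $\vg$ of all edges at $\vx$, with equality for the edges of the face.
The cone is pointed and is described by integer rows of $\ell_1$-norm at most $\Gamma$.
So, each of its extreme rays contains a non-zero vector whose entries are, up to sign, minors of order $K-1$ of these rows;
such minors have absolute value at most $\Gamma^{K-1}$.
By Carath\'eodory's theorem, $\vw_0$ is a combination of at most $K$ such vectors with positive coefficients.
Their sum $\vw$ lies in the cone and satisfies $\vw\cdot\vg>0$ whenever $\vw_0\cdot\vg>0$.
Hence, $\vw$ exposes the face, and $\|\vw\|_\infty\le K\Gamma^{K-1}\le(2\Gamma)^K$.
\end{proof}

The main result of this section replaces the number of coordinates that vary on the whole polytope
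with the number of those that vary on the face.
For a vertex, the latter number is zero.

\begin{theorem}
\label{thm:expose}
Let $D_i=(2G)^{i^2}-1$.
Every face $F$ of an $i$-hull $R$ is exposed by an integer vector $\vw$ such that
\[\|\vw\|_\infty\le(2G)^{D_i(|\var(F)|+1)}.\]
In particular, every vertex of a $d$-hull is exposed by an integer vector $\vw$ with $\|\vw\|_\infty\le(2G)^{D_d}$.
\end{theorem}

\begin{proof}
We use induction on $i$.
Faces of a box are exposed by vectors with entries $0$ and $\pm 1$.
A face of a Cartesian product is a product of faces and is exposed by the concatenation of vectors exposing them.
So, we can assume that $R$ is connected. Let $Q$ be its relaxation and let $v=|\var(F)|$.

Choose a vertex $\vx$ of $F$ and a point $\vp$ in the relative interior of $F$.
Let $\vx'$ be the vertex of $Q$ given by Lemma~\ref{lm:row}(b); note that $\|\vp-\vx'\|_0\le v+G$.
Let $F'$ be the smallest face of $Q$ containing $\vx'$ and $\vp$, and let $K=|\var(F')|$.
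The choice of $\vp$ implies that $F\subseteq F'$, and Lemma~\ref{lm:local} applied to $Q$ yields that
\begin{equation}
\label{eq:K}
K+1\le(G+1)^{i-1}(v+G)+1\le(G+1)^i(v+1).
\end{equation}
By induction, $F'$ is exposed in $Q$ by an integer vector $\vw'$ with $\|\vw'\|_\infty\le(2G)^{D_{i-1}(K+1)}$.
The same vector exposes the face $R'=F'\cap R$ in $R$.
By Lemmas~\ref{lm:row}(a) and~\ref{lm:cramer},
the face $F$ is exposed in $R'$ by an integer vector $\vw''$ with $\|\vw''\|_\infty\le(2G)^K$.
We set
\[\vw=\left(G(2G)^K+1\right)\vw'+\vw''.\]

Consider an edge of $R$ at $\vx$ and its direction $\vg$.
If the edge is not contained in $R'$, then $\vw'\cdot\vg$ is a positive integer and $|\vw''\cdot\vg|\le G(2G)^K$,
so $\vw\cdot\vg>0$.
If the edge is contained in $R'$, then $\vw\cdot\vg=\vw''\cdot\vg$,
which is zero if the edge is contained in $F$ and positive otherwise.
Hence, $\vw$ exposes $F$ in $R$. Finally,
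\[\|\vw\|_\infty\le(G+2)(2G)^K(2G)^{D_{i-1}(K+1)}\le(2G)^{(D_{i-1}+1)(K+1)}.\]
The theorem now follows from \eqref{eq:K}, since $(D_{i-1}+1)(G+1)^i<(2G)^{(i-1)^2+i}\le D_i+1$.
\end{proof}

\section{Paths in integer hulls}
\label{sec:ip}

In this section, we obtain paths by following the optimum of a randomly perturbed objective as the objective changes.
This use of the shadow vertex method is due to Brunsch and R\"oglin~\cite{BruR13} and
to Dadush and H\"ahnle~\cite{DadH16}, whose bounds are inversely proportional to the width of the normal cones.
We count the steps in a way that does not refer to this width:
every edge of an integer hull has an end close to one of the bounds, and we charge the edge to that bound.
The count resembles the isolation lemma of Klivans and Spielman~\cite{KliS01}.

In the next three lemmas, $A$ is an arbitrary integer matrix,
$G$ is a positive integer bounding the $\ell_1$-norm of the elements of its Graver basis, and
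$F$ is a face of $P_I$ with $N=|\var(F)|\ge 1$.
We ignore the coordinates that are constant on $F$, and we view $F$ as a polytope in $\RR^N$.
A segment in $\RR^N$ \emph{crosses} an edge of $F$ if one of its points exposes this edge in $F$.

\begin{lemma}
\label{lm:cross}
Let $\vv\in\RR^N$, let $\vr$ be uniformly distributed in an axis-parallel cube $C\subseteq\RR^N$ with side $2\rho>0$, and
consider the segment from $\vr$ to $\vr+\vv$.
\begin{itemize}
\item[(a)] With probability one, $\vr$ and $\vr+\vv$ expose vertices, and
           the crossed edges form a path from the former vertex to the latter along which $\vv\cdot\vz$ strictly decreases.
\item[(b)] For every $\beta\ge 0$, the expected number of crossed edges whose direction $\vg$ satisfies $|\vv\cdot\vg|\le\beta$
           is at most $NG\beta/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors that expose faces of dimension at least two lie in finitely many subspaces of codimension two.
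With probability one, the segment misses these subspaces and neither of its ends is orthogonal to an edge.
In this case, $\vr+t\vv$ exposes a vertex for all but finitely many $t\in[0,1]$.
For each exceptional $t$, it exposes an edge, and its product with the direction of the edge changes sign at $t$.
So, the optimum passes along this edge to the end with the smaller value of $\vv\cdot\vz$.
This proves (a).

To prove (b), we assign a coordinate to each edge $e$ of $F$.
Let $\vy$ be an end of $e$ and $\vg$ the direction of $e$ at its other end.
Since $\vy$ is a vertex of $P_I$, the integer point $\vy+\vg$ does not belong to $P_I$.
It satisfies the equations, so it violates a bound in some coordinate $j$, and we assign one such $j$ to $e$.
Note that $g_j\ne 0$, and so $j\in\var(F)$.
If $g_j>0$, then $y_j\ge u_j-G+1$, and if $g_j<0$, then $y_j\le l_j+G-1$.
Hence, the projection of $e$ to the $j$-th coordinate contains
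one of the at most $2G$ unit intervals with integer ends that lie in $[l_j,l_j+G]\cup[u_j-G,u_j]$.

Let $W_e$ be the set of the vectors that expose $e$.
We claim that a line parallel to the $j$-th axis meets $W_e$ for at most $2G$ edges $e$ to which $j$ is assigned.
Indeed, suppose that $\vw\in W_e$ and $\vw'\in W_{e'}$ lie on such a line, $e\ne e'$ and $w_j<w'_j$.
For $\vz\in e$ and $\vz'\in e'$, the sum of the inequalities $\vw\cdot\vz\le\vw\cdot\vz'$ and $\vw'\cdot\vz'\le\vw'\cdot\vz$
gives $z'_j\le z_j$.
So, the projections of $e$ and $e'$ to the $j$-th coordinate share no unit interval, and the claim follows.

Consider an edge $e$ with direction $\vg$ such that $|\vv\cdot\vg|\le\beta$ and $j$ is assigned to $e$.
If $\vv\cdot\vg=0$, then $e$ is crossed with probability zero.
Otherwise, every $\vr\in\RR^N$ has a unique expression as $\vw-t\vv$ with $\vw\cdot\vg=0$, and
$\vw$ is determined by the vector $\pi_j(\vw)$ obtained by deleting its $j$-th entry.
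The linear map $(\pi_j(\vw),t)\mapsto\vr$ has determinant of absolute value $|\vv\cdot\vg|/|g_j|\le\beta$.
The edge $e$ is crossed exactly when $\vw\in W_e$ and $t\in[0,1]$.
Hence, it is crossed with probability at most
\[\frac{\beta}{(2\rho)^N}\int_0^1\operatorname{vol}_{N-1}\pi_j\bigl(W_e\cap(C+t\vv)\bigr)\,\mathrm{d}t.\]
By the claim, the sum of the integrands over all edges to which $j$ is assigned is at most $2G(2\rho)^{N-1}$.
So, these edges contribute at most $G\beta/\rho$ to the expectation, and summing over $j$ gives (b).
\end{proof}

A small perturbation keeps the optimum at a prescribed vertex, while a large one makes it cheap to change the objective.
We pass from one to the other by doubling; a similar rescaling appears in~\cite{DadH16}.

\begin{lemma}
\label{lm:path}
If vertices $\vx$ and $\vy$ of $F$ are exposed in $F$ by integer vectors with entries of absolute value at most $L\ge 1$, then
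\[\dist_F(\vx,\vy)\le 12NG^2\log(2GL).\]
\end{lemma}

\begin{proof}
Let $\vw$ and $\vw'$ be the two exposing vectors multiplied by $2G$, and let $h=\lceil\log(2GL)\rceil$.
Choose $\vr_0,\ldots,\vr_h$ independently, with $\vr_i$ uniform in $[-2^i,2^i]^N$.
The direction $\vg$ of every edge at $\vx$ satisfies $\vw\cdot\vg\ge 2G$ and $|\vr_0\cdot\vg|\le G$.
So, $\vw+\vr_0$ exposes $\vx$, and likewise $\vw'+\vr_0$ exposes $\vy$.

For $i=0,\ldots,h-1$, join both $\vw+\vr_i$ and $\vw+\vr_{i+1}$ to $\vw+\vr_i+\vr_{i+1}$ by a segment.
For the first segment, we condition on $\vr_{i+1}$ and apply Lemma~\ref{lm:cross} with $\rho=2^i$ and $\beta=2^{i+1}G$.
For the second, we condition on $\vr_i$ and apply it with $\rho=2^{i+1}$ and $\beta=2^iG$.
In expectation, the two segments cross at most $2NG^2$ and $NG^2/2$ edges, respectively.
We do the same with $\vw'$ in place of $\vw$.
Finally, we join $\vw+\vr_h$ to $\vw'+\vr_h$.
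Since $\|\vw'-\vw\|_\infty\le 2^{h+1}$, this segment crosses at most $2NG^2$ edges in expectation.

The segments form a polygonal line from $\vw+\vr_0$ to $\vw'+\vr_0$.
By Lemma~\ref{lm:cross}(a), with probability one they yield a walk from $\vx$ to $\vy$.
Its expected length is at most $(5h+2)NG^2\le 12NG^2\log(2GL)$.
\end{proof}

The two bounds on distances in integer hulls now follow.

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
As explained after Theorem~\ref{thm:precondition}, we can assume that $P_I$ is a $d$-hull; we can also assume that $\vx\ne\vy$.
Let $G=(3\Delta)^{2^d-1}$, and let $F$ be the smallest face of $P_I$ containing $\vx$ and $\vy$.
By Lemma~\ref{lm:row}(a) and \eqref{eq:var}, we have $N\le Gk$.
A vector that exposes a vertex in $P_I$ also exposes it in $F$.
So, by Theorem~\ref{thm:expose}, Lemma~\ref{lm:path} applies with $L=(2G)^{D_d}$, and it yields that
\[\dist_{P_I}(\vx,\vy)\le\dist_F(\vx,\vy)\le 12G^3(2G)^{d^2}\log(2G)\cdot k.\]
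Furthermore, $k\le N\le(G+1)^d\|\vx-\vy\|_0$ by Lemma~\ref{lm:local}.
Both factors are at most $(3\Delta)^{O(d^22^d)}$.
\end{proof}

Adjacent vertices of $P_I$ differ in at most $G$ coordinates by \eqref{eq:var}.
So, in the setting of Theorem~\ref{thm:ip}, the graph distance is also within a constant factor of the Hamming distance.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We can assume that $P_I$ is not a single point.
By Lemma~\ref{lm:cramer}, Lemma~\ref{lm:path} applies to $F=P_I$ with $L=(2G)^n$.
It bounds the diameter by $12n(n+1)G^2\log(2G)\le 24n^2G^2\log(2G)$.
\end{proof}

It remains to find monotone paths.
For $\vc\in\RR^N$, an edge of $F$ with direction $\vg$ has \emph{scale} $p\in\ZZ$ if $2^{p-1}<|\vc\cdot\vg|\le 2^p$;
edges orthogonal to $\vc$ have no scale.
The next lemma is a variant of an observation of Goemans, see~\cite{Rad98}.

\begin{lemma}
\label{lm:scales}
For every $\vc\in\RR^N$, the edges of $F$ have at most $4N\log(8G)$ different scales.
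\end{lemma}

\begin{proof}
It is enough to show that if $\vg_1,\ldots,\vg_m$ are directions of edges with increasing scales of the same parity,
then $m\le 2N\log(8G)$.
Each of the numbers $|\vc\cdot\vg_i|$ is more than twice the previous one.
So, the $2^m$ subsums of $\vg_1,\ldots,\vg_m$ are distinct integer vectors, each of $\ell_1$-norm at most $mG$.
Let $\alpha=1-1/(4G)$ and note that $\alpha^G\ge 3/4$. We obtain that
\[\left(\frac{3}{2}\right)^m\le 2^m\alpha^{mG}\le\sum_{\vz\in\ZZ^N}\alpha^{\|\vz\|_1}
  =\left(\frac{1+\alpha}{1-\alpha}\right)^N\le(8G)^N,\]
and the bound follows since $\log(3/2)>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
We can again assume that $P_I$ is a $d$-hull, and also that $\vc\cdot\vz$ is not constant on $P_I$.
Let $F=P_I$, $G=(3\Delta)^{2^d-1}$ and $L=(2G)^{D_d}$.
We restrict all vectors to the $N\le Gk$ coordinates in $\var(F)$.
Given a vertex $\vx$, let $\vw$ be the vector exposing $\vx$ from Theorem~\ref{thm:expose}, and
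let $\vr$ be uniform in the cube $2G\vw+[-1,1]^N$.
As in the proof of Lemma~\ref{lm:path}, the vector $\vr$ exposes $\vx$.
In addition, $|\vr\cdot\vg|\le B$ for the direction $\vg$ of every edge, where $B=3G^2L$.

For each scale $p$ of an edge, set $t_p=2^{1-p}B$, and let $T$ be the largest of these numbers.
If $t\ge 0$ and $\vr+t\vc$ is orthogonal to an edge of scale $p$, then $t<t_p$.
With probability one, $\vr+t\vc$ is never orthogonal to an edge that has no scale.
In this case, $\vr+t\vc$ exposes the same vertex for all $t\ge T$, and so this vertex minimizes $\vc\cdot\vz$.
By Lemma~\ref{lm:cross}(a), the edges crossed by the segment from $\vr$ to $\vr+T\vc$ form, with probability one,
a path from $\vx$ to this vertex along which $\vc\cdot\vz$ strictly decreases.

Every edge of the path has a scale, and
those of scale $p$ are crossed already by the segment from $\vr$ to $\vr+t_p\vc$.
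Lemma~\ref{lm:cross}(b) applied with $\vv=t_p\vc$, $\rho=1$ and $\beta=2B$
shows that their expected number is at most $2BNG\le 6G^4Lk$.
Hence, if the edges have $q$ different scales, then some outcome gives a path with at most $6G^4Lkq$ edges.
Lemma~\ref{lm:scales} yields that $q\le 4Gk\log(8G)$, which proves the first bound.
If $\vc$ is integral, then every scale lies between $0$ and $\lceil\log(G\|\vc\|_\infty)\rceil$.
So, $q\le\log(4G\|\vc\|_\infty)$, which proves the second.
\end{proof}

\end{document}
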